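# WHICH LOSS SHOULD A LEVERAGE CLASSIFIER USE? SHARP BOUNDS FOR AXIALLY SYMMETRIC CLASSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The leverage classifier fits a linear support vector machine (SVM) to an inverse-probability-weighted subsample, with probabilities optimized for the hinge loss. We ask how much more can be gained by optimizing the loss too. The dimension $p\ge2$ is fixed and the sampling fraction tends to zero. The two classes are mirror images and are symmetric about an axis, so that different losses estimate the same direction. We find the smallest asymptotic mean squared angle over all nondegenerate convex, nonincreasing, Lipschitz losses and all probabilities that satisfy an integrability condition. Losses with two kinks suffice to approach it. For multivariate $t$ classes with more than two degrees of freedom, the class-balanced hinge is the unique best loss up to reparametrization, although it is not the best under uniform subsampling. For Gaussian classes all these losses tie exactly. For Gaussian covariates with probit labels the hinge is the worst loss, and the possible gain grows without bound with the signal strength.

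*Keywords and phrases:* Classification; Convex order; Lower bound; Optimal subsampling; Support vector machine.

## 1. Introduction

Suppose that a linear classifier must be learned from $N$ labeled observations, of which only $n\ll N$ can enter the optimization. Han et al. (2023) proposed the *leverage classifier* for this task. It draws the subsample with unequal probabilities and minimizes an inverse-probability-weighted hinge loss. Building on Koo et al. (2008), they obtained its limiting distribution and its A- and L-optimal probabilities. They motivated the hinge loss by the fact that only the support vectors determine the fit.

Optimal probabilities are also known for logistic regression (Wang et al., 2018), quantile regression (Wang and Ma, 2021), general influence functions (Ting and Brochu, 2018) and kernel methods (Vayness and Sangnier, 2026). Further gains come from pooling the pilot (Wang and Xi, 2026), stratifying (Wang et al., 2026), changing the weights (Kolossov et al., 2024), or using a full-data gradient (Su and Wang, 2024). These works take the loss as given. In classification, however, the loss is a surrogate and can be chosen just as the probabilities can.

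The choice of loss has been studied for ordinary samples. Efron (1975) showed that logistic regression can be much less efficient than discriminant analysis for Gaussian classes. Mai and Liao (2019) and Taheri et al. (2020) established optimality properties of the square loss for high-dimensional Gaussian mixtures. Feng et al. (2024) found the best convex loss for linear regression. We know of no earlier joint optimization over the loss and the subsampling probabilities.

The joint problem has a different structure. Uniform subsampling pays for the $L^2$ norm of the influence function, whereas optimal subsampling pays for its $L^1$ norm. A monotone loss has a derivative of one sign, so in our model this $L^1$ norm is a ratio of two *linear* functionals of the loss. The extreme points of the set of losses, which are piecewise linear, therefore decide the answer. Under the assumptions of Section 3.1, we obtain three results.

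1. We determine the infimum of the directional risk over losses and probabilities. We also give a necessary and sufficient condition for the hinge loss to attain it.
2. For multivariate $t$ classes, which include Scenario III of Han et al. (2023), no other loss improves on the class-balanced hinge. For Gaussian classes every loss has the same optimal risk, and this property characterizes the Gaussian among elliptical laws.
3. Improvement is possible in other models. For Gaussian covariates with probit labels of signal strength $\gamma\ge1$, the infimum is smaller than the optimal SVM risk by a factor of at least $(1+\gamma^2)/4$.

Two classical ideas are used in the proofs: the sign-change criterion for convex order (Karlin and Novikoff, 1963), and the reduction of moment problems to measures with few atoms (Winkler, 1988).

Section 2 introduces the classifier and the model. Section 3 solves the joint problem, Section 4 applies the solution to three families, and Section 5 discusses its scope. The proofs are in the Supplementary Material.

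## 2. Margin losses and leverage classifier

### 2.1 Leverage classifier with a general loss

Let $(X_j,Y_j)$, $j=1,\dots,N$, be independent copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$. Put
$$q_y=P(Y=y),\qquad Z=YX,\qquad \tilde Z=(Y,Z^\top)^\top .$$
The margin of $\beta=(\beta_0,\beta_1^\top)^\top$ is then $\tilde Z^\top\beta$.

A *loss* is a pair $\ell=(\ell_1,\ell_{-1})$ of convex, nonincreasing, Lipschitz functions on $\mathbb R$, one for each class. Let $\psi_y\ge0$ be minus the left derivative of $\ell_y$, and let $L_\ell(\beta)=E\ell_Y(\tilde Z^\top\beta)$.

The *balanced version* of a single function $\ell$ is the pair $\ell_y=\ell/(2q_y)$. The *balanced hinge* is the balanced version of $(1-t)_+$. It is the usual SVM loss when $q_1=q_{-1}$.

**Algorithm 1** (Leverage classifier with loss $\ell$).

- **Step 1.** Choose positive probabilities $\pi_1,\dots,\pi_N$, which may depend on all the data and on a pilot sample. Set $\omega_j=1/(N\pi_j)$.
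- **Step 2.** Draw indices $I_1,\dots,I_n$ independently from $\pi$.
- **Step 3.** Return a minimizer $\tilde\beta$ of
$$\frac1n\sum_{i=1}^n\omega_{I_i}\,\ell_{Y_{I_i}}(\tilde Z_{I_i}^\top\beta)+\frac\lambda2\|\beta_1\|^2 .$$

Throughout, $p\ge2$ is fixed, $n\to\infty$, $n/N\to0$, and $0\le\lambda=o(n^{-1/2})$.

### 2.2 A common target

Different losses generally have different population minimizers, and their variances are then not comparable. Symmetry removes this difficulty, as in regression under link violation (Li and Duan, 1989). See Chang et al. (2026) for the SVM in binary choice models.

Fix a unit vector $u$ and write $Z=Mu+W$ with $W\perp u$. Let $f$ be the density of $M$, and define
$$a(m)=E(\|W\|\mid M=m),\qquad V(m)=\frac{f(m)\,E(\|W\|^2\mid M=m)}{p-1},\qquad \kappa(m)=m+\frac{V'(m)}{f(m)} .$$
We also use
$$A(c)=E\{M\,\mathbb I(M\le c)\},\qquad U(c)=E\{\|W\|\,\mathbb I(M\le c)\}.$$

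For a nonnegative error $D_n$, define the *asymptotic risk* as
$$\lim_{K\to\infty}\liminf_{n\to\infty}E\min(nD_n,K).$$
Our main criterion $\mathcal R(\ell,\pi)$ is the asymptotic risk of $\vartheta^2$, where $\vartheta$ is the angle between $\tilde\beta_1$ and $u$.

## 3. Theoretical properties and optimal loss

### 3.1 Risk for a fixed loss

**Assumption 1.** The label $Y$ is independent of $Z$, and $q_1q_{-1}>0$. The density $g$ of $Z$ is invariant under the orthogonal maps that fix $u$. Its weak derivative $\partial_mg$ along $u$ satisfies $\int(1+\|z\|^2)|\partial_mg|<\infty$. Moreover, $E\|Z\|^2<\infty$, $EM>0$, and $f$ and $V$ are positive on $\mathbb R$.

**Assumption 2.** The loss is *regular*: $L_\ell$ has a minimizer $\beta_\ell$ with nonzero slope, at which it has a positive definite Hessian $H$.

**Assumption 3.** The probabilities are *admissible*: for an independent uniform index $J\in\{1,\dots,N\}$, the variables $\omega_J\|\tilde Z_J\|^2$ are uniformly integrable.

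Under Assumption 1, $f$ and $V$ have absolutely continuous versions that vanish at infinity, and we use these versions. The function $A$ has a unique zero $c_*>0$. It is negative to the left of $c_*$ and positive to the right.

Invertible affine images of $X$ are also covered if the angle is measured in the standardized coordinates. This holds because the unpenalized criterion is equivariant and the penalty is negligible.

Assumption 2 is mild. It holds for the balanced version of every convex, nonincreasing, Lipschitz function that is bounded below and has a negative derivative at zero (Lemma A.3). The hinge and logistic losses are examples.

Assumption 3 follows from Assumptions 1 and 4 of Han et al. (2023) by the Cauchy–Schwarz inequality. It also holds whenever $\pi_j\ge\delta/N$ for a fixed $\delta>0$, and then fourth moments are not needed.

**Theorem 1 (Risk for a fixed loss).** *Suppose that Assumptions 1–3 hold. Let $B$ be a fixed matrix, and let $D_n\ge0$ satisfy $nD_n=n\|B(\tilde\beta-\beta_\ell)\|^2+o_P(1)$. Define*
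$$\zeta=BH^{-1}\psi_Y(\tilde Z^\top\beta_\ell)\tilde Z,$$
*and let $\zeta_j$ be its value at observation $j$. Then $\tilde\beta-\beta_\ell=O_P(n^{-1/2})$, and the asymptotic risk of $D_n$ equals*
$$\liminf E(\omega_J\|\zeta_J\|^2)\ \ge\ (E\|\zeta\|)^2 .$$

*Suppose further that $E\|\zeta\|>0$, and that scores $s_j\ge0$ satisfy $N^{-1}\sum_j|s_j-\|\zeta_j\||\to0$ in probability. For $0<\delta<1$, take*
$$\pi_j=(1-\delta)\frac{s_j}{\sum_ks_k}+\frac\delta N. \tag{3.1}$$
*Then $E(\omega_J\|\zeta_J\|^2)$ converges to a limit of at most $(E\|\zeta\|)^2/(1-\delta)$.*

Theorem 1 is the familiar influence-function bound, stated in the generality that we need. The probabilities (3.1) are a defensive mixture (Hesterberg, 1995).

### 3.2 Optimal loss

By Lemma A.3, a regular loss has slope $bu$ with $b>0$. With $\beta_0$ denoting its intercept, set
$$\bar\psi(m)=\sum_yq_y\psi_y(y\beta_0+bm),\qquad \rho(\ell)=\frac{E\{\bar\psi(M)a(M)\}}{E\{\bar\psi(M)\kappa(M)\}}. \tag{3.2}$$
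For the balanced hinge, $\bar\psi(m)=\mathbb I(m\le c_*)$, and $\rho(\ell)$ equals
$$\rho_H=U(c_*)/V(c_*).$$

For $c_1<c_*<c_2$, consider the balanced version of the two-kink loss
$$A(c_2)(c_1-t)_++|A(c_1)|(c_2-t)_+ . \tag{3.3}$$
It is regular, and its value of $\rho$ is
$$\rho(c_1,c_2)=\frac{A(c_2)U(c_1)+|A(c_1)|U(c_2)}{A(c_2)V(c_1)+|A(c_1)|V(c_2)} .$$

**Theorem 2 (Joint optimum).** *Suppose that Assumption 1 holds. All infima below are over regular losses and admissible probabilities.*

*(a) For each regular loss, $\inf_\pi\mathcal R(\ell,\pi)=\rho(\ell)^2$. This value is approached by (3.1) as $\delta\downarrow0$, with $s_j\propto\psi_{Y_j}(\tilde Z_j^\top\beta_\ell)\|W_j\|$.*

*(b) The joint infimum is*
$$\inf_{\ell,\pi}\mathcal R(\ell,\pi)=\rho_*^2,\qquad\text{where}\quad \rho_*=\inf_{c_1<c_*<c_2}\rho(c_1,c_2).$$

*(c) The constant $\rho_*$ is the largest $\rho$ for which some $t\in\mathbb R$ satisfies $U-\rho V\ge tA$ on $\mathbb R$. In particular, the balanced hinge is optimal if and only if such a $t$ exists for $\rho=\rho_H$.*

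The scores in (a) involve no Hessian. They may be computed from any consistent pilot estimates of $\beta_\ell$, $u$ and the standardizing map, as verified at the end of Appendix B. For the hinge loss they differ from the L-optimal scores of Han et al. (2023) by replacing the norm of the augmented covariate with $\|W_j\|$.

The next theorem gives a condition that is easier to check than (c).

**Theorem 3 (When the hinge is best or worst).** *Suppose that Assumption 1 holds, and put $h=a-\rho_H\kappa$.*

*(a) If $h$ is convex, then $\rho(\ell)\ge\rho_H$ for every regular loss.*

*(b) If $h$ is concave, then $\rho(\ell)\le\rho_H$ for every regular loss.*

*If the convexity or concavity is strict, equality requires $\ell_y(t)=C(k_y-t)_+/q_y+C_y$ for some constants $C>0$, $k_y$ and $C_y$.*

The optimality in (a) depends on subsampling optimally, as the following proposition shows.

**Proposition 1.** *Suppose that Assumption 1 holds and that $\kappa$ is continuous at $c_*$. Under uniform probabilities, some regular loss has strictly smaller risk than the balanced hinge.*

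## 4. Three families of models

We call the classes *elliptical* if $Y$ is independent of $Z$ and $g(z)=g_0(\|z-\Delta u\|^2)$ for some $\Delta>0$. After standardization, this describes two elliptical populations with a common generator and scatter matrix, in arbitrary proportions. Appendix D shows that in this case
$$\kappa\equiv\Delta . \tag{4.1}$$

For such classes, the hyperplane through the midpoint of the two centers at angle $\vartheta$ has error $P(M-\Delta\le-\Delta\cos\vartheta)$. This exceeds its value at $\vartheta=0$ by $\Delta f(0)\vartheta^2/2+o(\vartheta^2)$. Thus $\mathcal R$ measures the part of the classification error that is due to the direction.

Below, $\phi$ and $\Phi$ are the standard normal density and distribution function. We write $\chi$ for a chi variable with $p-1$ degrees of freedom, and $\bar\chi=E\chi$.

### 4.1 Multivariate $t$ classes

**Theorem 4.** *Suppose that the classes are elliptical and that $Z-\Delta u$ is standard multivariate $t$ with $k>2$ degrees of freedom. Then every regular loss and all admissible probabilities satisfy*
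$$\mathcal R(\ell,\pi)\ \ge\ \rho_H^2=\left[\frac{\Gamma(\frac p2)\Gamma(\frac k2)}{\Delta\,\Gamma(\frac{p-1}2)\Gamma(\frac{k+1}2)}\;E\Big\{\sqrt{k+(M-\Delta)^2}\ \Big|\ M\le c_*\Big\}\right]^2 .$$
*The balanced hinge approaches this bound. Every regular loss that is not of the form in Theorem 3 has $\rho(\ell)>\rho_H$.*

One loss, with no shape parameter, is therefore optimal for every $k>2$, every separation and every dimension $p\ge2$. By Proposition 1, it is optimal for none of them under uniform subsampling.

### 4.2 Gaussian classes

**Theorem 5.** *Suppose that the classes are elliptical and that Assumption 1 holds.*

*(a) All regular losses have the same $\rho(\ell)$ if and only if $Z$ is Gaussian. If $Z\sim\mathcal N(\Delta u,I_p)$, the common optimal risk is $\bar\chi^2/\Delta^2$.*

*(b) Let $Z\sim\mathcal N(\Delta u,I_p)$, $q_1=q_{-1}$ and $\ell_1=\ell_{-1}$. Consider the excess misclassification probability of the fitted rule, including its intercept. For every regular loss, the infimum of its asymptotic risk over admissible probabilities is*
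$$\frac{\phi(\Delta)}{2\Delta}\Big(E\sqrt{1+\chi^2}\Big)^2 .$$
*It is approached by (3.1) with $s_j\propto\psi_{Y_j}(\tilde Z_j^\top\beta_\ell)\sqrt{1+\|W_j\|^2}$.*

Han et al. (2023) asked about probabilities that minimize the classification error. Part (b) answers this question for balanced Gaussian classes, and shows that changing the loss adds nothing.

For comparison, linear discriminant analysis on a uniform subsample from balanced classes has directional risk $(p-1)(1+\Delta^2)/\Delta^2$ (Efron, 1975). Since $\bar\chi^2<p-1$, every regular loss beats it by a factor of more than $1+\Delta^2$ once the probabilities are optimized.

### 4.3 Binary choice models

**Theorem 6.** *Let $X\sim\mathcal N(0,I_p)$ and $P(Y=1\mid X)=G(\gamma u^\top X)$ with $\gamma>0$.*

*(a) If $G=\Phi$, the hinge is the worst regular loss, and*
$$\rho_*^2=\frac{\pi\bar\chi^2}{2\gamma^2(1+\gamma^2)} .$$
*For $\gamma\ge1$, we have $\rho_H^2/\rho_*^2\ge(1+\gamma^2)/4$.*

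*(b) If $G$ is the logistic distribution function, the logistic loss has optimal risk $4\bar\chi^2/\gamma^2$. The ratio of this risk to $\rho_*^2$ is at most $4$, and tends to $4$ as $\gamma\to\infty$.*

Part (b) shows that even a correctly specified likelihood need not be the best loss for a weighted subsample. In both parts, the improving losses give extra weight to rare, badly misclassified points. The limit in $n$ is taken before the kinks are moved, so large samples may be needed to see these gains.

## 5. Conclusion

For axially symmetric classes, we have determined how far a change of loss can improve the leverage classifier. There is no room for multivariate $t$ or Gaussian classes, and there is unbounded room under probit labels.

The results are first-order asymptotics in fixed dimension. The lower bounds concern Algorithm 1 with admissible probabilities. They do not cover dependent draws, other weights, full-data corrections, or losses that are not convex, monotone and Lipschitz. Except in Theorem 5(b), the criterion ignores the intercept. The best two-kink loss depends on the unknown distribution, and we have not studied how to estimate it.

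---

# Supplementary Material

Assumption 1 is in force throughout.

## Appendix A: Useful lemmas

**Lemma A.1** (Hjort and Pollard, 1993). *Let $\Lambda_n$ be random convex functions such that, for each $t$,*
$$\Lambda_n(t)=t^\top Ht/2-S_n^\top t+o_P(1),$$
*where $H$ is positive definite and $S_n=O_P(1)$. Then minimizers exist with probability tending to one, and they equal $H^{-1}S_n+o_P(1)$.*

**Lemma A.2.** *On the set where $b=u^\top\beta_1\ne0$, the function $L_\ell$ is twice continuously differentiable. Its gradient is $-E\{\psi_Y(\tilde Z^\top\beta)\tilde Z\}$. With $\tilde z_y=(y,z^\top)^\top$, its Hessian is*
$$\frac1b\sum_yq_y\int\psi_y(\tilde z_y^\top\beta)\,\partial_m\{\tilde z_y\tilde z_y^\top g(z)\}\,dz. \tag{S.1}$$

*Proof.* The margin has no atoms, so the gradient formula follows by dominated convergence.

If $\ell_y''$ is bounded and continuous, the Hessian is $\sum_yq_y\int\ell_y''\,\tilde z_y\tilde z_y^\top g$. Since $\partial_m\psi_y(\tilde z_y^\top\beta)=-b\ell_y''$, integration by parts gives (S.1).

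For a general loss, mollify $\ell_y$. The mollified $\psi_y$ converge boundedly outside a countable set. Hence the gradients and the expressions (S.1) converge pointwise and locally boundedly in $\beta$. The limiting expression (S.1) is continuous in $\beta$ by dominated convergence. Integrating along line segments shows that it is the derivative of the limiting gradient. ∎

A bounded, left-continuous, nonincreasing function $\bar\psi\ge0$ can be written as
$$\bar\psi(m)=\int\mathbb I(m\le c)\,\nu(dc)$$
for a finite measure $\nu$ on $(-\infty,\infty]$. With $V(\infty)=0$, Fubini's theorem gives
$$E(\bar\psi M)=\int A\,d\nu,\qquad E(\bar\psi a)=\int U\,d\nu,\qquad E(\bar\psi\kappa)=\int(A+V)\,d\nu. \tag{S.2}$$

**Lemma A.3.**

*(i) A regular loss has slope $bu$ with $b>0$, and $E(\bar\psi M)=0$. The matrix $H$ has no cross terms between $u^\perp$ and the other coordinates. Its $u^\perp$ block is $b^{-1}E(\bar\psi\kappa)I_{p-1}$.*

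*(ii) Consider the balanced version of a single function $\ell$. Fix $b>0$ and let $\nu$ represent $m\mapsto\psi(bm)$. In the coordinates (intercept, $u$, $u^\perp$), the Hessian at $(0,bu)$ is*
$$\frac1b\int_{\mathbb R}\mathrm{diag}\{f(c),\,c^2f(c),\,V(c)I_{p-1}\}\,\nu(dc). \tag{S.3}$$
*If $\int A\,d\nu=0$ and $\nu(\mathbb R\setminus\{0\})>0$, the loss is regular with minimizer $(0,bu)$.*

*(iii) Such a $b$ exists if $\ell$ is bounded below and $\ell'(0)$ exists and is negative.*

*Proof.* (i) By convexity and Assumption 2, the minimizer is unique. It is therefore invariant under the reflection $W\mapsto-W$, so its slope is $bu$ with $b\ne0$. The derivative along $u$ vanishes, which gives $E(\bar\psi M)=0$.

If $b<0$, then $\bar\psi$ is nondecreasing, so $0=E(\bar\psi M)\ge E\bar\psi\cdot EM$. This forces $\bar\psi=0$ almost everywhere, and then $H=0$ by (S.1). Hence $b>0$.

The cross terms in (S.1) vanish by reflection. By rotational symmetry, the $u^\perp$ block is $b^{-1}(\int\bar\psi V')I_{p-1}$. Finally, $\int\bar\psi V'=E(\bar\psi\kappa)$ because $E(\bar\psi M)=0$.

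(ii) Substitute the representation of $\psi(bm)$ in (S.1) and integrate in $m$. Terms that are odd in $y$ cancel, which gives (S.3). At $(0,bu)$, the derivatives in the intercept and in $u^\perp$ vanish by symmetry. The derivative along $u$ is $-\int A\,d\nu$. The stated conditions thus give a stationary point with a positive definite Hessian.

(iii) The function $b\mapsto E\{\psi(bM)M\}$ is continuous on $(0,\infty)$. It tends to $\psi(0)EM>0$ as $b\downarrow0$. Since $\psi(\infty)=0$, it tends to $-\psi(-\infty)E(-M)_+<0$ as $b\to\infty$. It therefore has a zero. Also $\nu(\{0\})=0$ and $\nu(\mathbb R)=\psi(-\infty)>0$. ∎

Part (ii) verifies the regularity of the balanced hinge, with $b=1/c_*$, and of the loss (3.3), with $b=1$. Their values of $\rho$ follow from (S.2).

## Appendix B: Proof of Theorem 1

Let $\mathcal F$ be generated by the data and the probabilities. For one draw $I$ and nonnegative $\mathcal F$-measurable numbers $x_j$,
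$$E(\omega_Ix_I\mid\mathcal F)=\frac1N\sum_jx_j,\qquad E(\omega_I^2x_I)=E(\omega_Jx_J). \tag{S.4}$$

*Step 1: linear expansion.* Fix $t$, and write $\psi_j=\psi_{Y_j}(\tilde Z_j^\top\beta_\ell)$. Define
$$r_j=\ell_{Y_j}\{\tilde Z_j^\top(\beta_\ell+t/\sqrt n)\}-\ell_{Y_j}(\tilde Z_j^\top\beta_\ell)+\psi_j\tilde Z_j^\top t/\sqrt n .$$
By convexity,
$$0\le r_j\le n^{-1/2}\|t\|\,\|\tilde Z_j\|\,d_j,\qquad d_j=\big|\psi_{Y_j}\{\tilde Z_j^\top(\beta_\ell+t/\sqrt n)\}-\psi_j\big| .$$
The variable $d_J$ is bounded. It tends to zero in probability, because the margin has no atoms.

By (S.4) and Assumption 3,
$$E\,\mathrm{var}\Big(\sum_i\omega_{I_i}r_{I_i}\,\Big|\,\mathcal F\Big)\le\|t\|^2E(\omega_J\|\tilde Z_J\|^2d_J^2)\to0 .$$
The conditional mean of this sum is $(n/N)\sum_jr_j$. Its variance is $O(n/N)$, and its expectation is
$$n\{L_\ell(\beta_\ell+t/\sqrt n)-L_\ell(\beta_\ell)\}\to t^\top Ht/2 .$$

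After multiplication by $n$, the change in the penalty is $O(\sqrt n\lambda)=o(1)$. Put $S_n=n^{-1/2}\sum_i\omega_{I_i}\psi_{I_i}\tilde Z_{I_i}$. This has bounded second moment by (S.4), Assumption 3 and $E(\psi_1\tilde Z_1)=0$. Lemma A.1 now gives
$$\sqrt n(\tilde\beta-\beta_\ell)=H^{-1}S_n+o_P(1).$$

*Step 2: the risk.* Let $\bar\zeta=N^{-1}\sum_j\zeta_j$. Then
$$BH^{-1}S_n=T_n+\sqrt n\,\bar\zeta,\qquad T_n=n^{-1/2}\sum_i(\omega_{I_i}\zeta_{I_i}-\bar\zeta).$$
Here $nE\|\bar\zeta\|^2=O(n/N)\to0$. By (S.4),
$$E\|T_n\|^2=E(\omega_J\|\zeta_J\|^2)+o(1).$$

We check that $\|T_n\|^2$ is uniformly integrable. Split each $\omega_{I_i}\zeta_{I_i}$ according to whether its norm exceeds $K$, and center both parts given $\mathcal F$. The normalized sum of the bounded parts has fourth moment $O(K^4)$. The other sum has second moment at most
$$E\{\omega_J\|\zeta_J\|^2\,\mathbb I(\omega_J\|\zeta_J\|>K)\}.$$
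This tends to zero uniformly as $K\to\infty$, by Assumption 3 and the bounds $\|\zeta\|\le C\|\tilde Z\|\le C\|\tilde Z\|^2$. Uniform integrability follows.

Since $nD_n=\|T_n\|^2+o_P(1)$, the asymptotic risk equals $\liminf E(\omega_J\|\zeta_J\|^2)$. The Cauchy–Schwarz and Jensen inequalities give
$$E(\omega_J\|\zeta_J\|^2)=E\sum_j\frac{\|\zeta_j\|^2}{N^2\pi_j}\ge E\Big(\frac1N\sum_j\|\zeta_j\|\Big)^2\ge(E\|\zeta\|)^2 .$$

*Step 3: attainment.* Under (3.1), we have $\omega_J\le1/\delta$ and
$$\omega_J-\{(1-\delta)\|\zeta_J\|/E\|\zeta\|+\delta\}^{-1}\to0$$
in probability. The law of $\|\zeta_J\|^2$ is fixed and integrable. Hence
$$E(\omega_J\|\zeta_J\|^2)\to E\frac{\|\zeta\|^2}{(1-\delta)\|\zeta\|/E\|\zeta\|+\delta}\le\frac{(E\|\zeta\|)^2}{1-\delta}. \qquad∎$$

*Pilot scores.* The scores in Theorems 2 and 5 are almost surely continuous in their parameters at the true values. Locally, they are bounded by $C\|\tilde Z\|$. Their oscillation over a parameter ball of radius $\varepsilon$ thus has expectation tending to zero with $\varepsilon$. By Markov's inequality, consistent plug-in scores satisfy the condition of Theorem 1, up to a constant factor that cancels in (3.1).

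## Appendix C: Proofs of Theorems 2 and 3 and Proposition 1

**Proof of Theorem 2.** (a) Let $B\beta=b^{-1}(I-uu^\top)\beta_1$. Then $n\vartheta^2=n\|B(\tilde\beta-\beta_\ell)\|^2+o_P(1)$. By Lemma A.3(i),
$$\zeta=\frac{\psi_Y(Y\beta_0+bM)\,W}{E(\bar\psi\kappa)} . \tag{S.5}$$
Independence of $Y$ and $Z$ gives $E\|\zeta\|=\rho(\ell)$. Theorem 1 completes the proof of (a).

(b) and (c). By (S.2), every regular loss corresponds to a measure $\nu$ with
$$\int A\,d\nu=0,\qquad\int V\,d\nu>0,\qquad\rho(\ell)=\frac{\int U\,d\nu}{\int V\,d\nu}.$$
Suppose that $U-\rho V\ge tA$ on $\mathbb R$. By continuity this also holds at $\infty$. Integrating against $\nu$ gives $\rho(\ell)\ge\rho$ for every regular loss, and in particular $\rho_*\ge\rho$.

It remains to find such a $t$ for $\rho=\rho_*$. Put $\Psi=U-\rho_*V$. The inequality $\rho(c_1,c_2)\ge\rho_*$ is equivalent to
$$\frac{\Psi(c_1)}{A(c_1)}\le\frac{\Psi(c_2)}{A(c_2)},\qquad c_1<c_*<c_2 . \tag{S.6}$$
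Choose $t$ between the supremum of the left side and the infimum of the right side. Since $A(c_1)<0<A(c_2)$, we get $\Psi\ge tA$ on both sides of $c_*$, and at $c_*$ by continuity.

Thus $\rho(\ell)\ge\rho_*$ for every regular loss. The losses (3.3) approach this bound. ∎

**Proof of Theorem 3.** Rescale the loss so that $E\bar\psi=P(M\le c_*)$, and put $d(m)=\bar\psi(m)-\mathbb I(m\le c_*)$. Then
$$Ed(M)=0,\qquad E\{Md(M)\}=0 .$$
Also $E\{h\,\mathbb I(M\le c_*)\}=U(c_*)-\rho_HV(c_*)=0$. Therefore
$$\{\rho(\ell)-\rho_H\}\,E(\bar\psi\kappa)=E\{d(M)h(M)\}. \tag{S.7}$$

Suppose that $d$ is not zero almost everywhere. It is nonincreasing on $(-\infty,c_*]$ and nonnegative on $(c_*,\infty)$. On $(-\infty,c_*)$ it must take both signs:

- If it were nonnegative there, then $Ed(M)>0$.
- If it were nonpositive there, then $E\{(M-c_*)d(M)\}>0$.

Hence there is a finite $c_0<c_*$ such that $d\le0$ on $(c_0,c_*)$ and $d\ge0$ outside $[c_0,c_*]$.

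Let $l$ be the affine function that agrees with $h$ at $c_0$ and $c_*$. If $h$ is convex, then $h-l$ has the same sign pattern as $d$. Consequently,
$$E(dh)=E\{d(h-l)\}\ge0,$$
with strict inequality if $h$ is strictly convex. For concave $h$ the signs are reversed. Since $E(\bar\psi\kappa)>0$, both assertions follow from (S.7).

In the strict case, equality forces $\bar\psi=\mathbb I(\cdot\le c_*)$. Each of the two nonnegative, nonincreasing summands of $\bar\psi$ is then a multiple of this indicator. Stationarity in the intercept makes the two multiples equal. This is the stated form of the loss. ∎

**Proof of Proposition 1.** Take a balanced loss with minimizer $(0,bu)$. Under uniform probabilities, Theorem 1 and (S.5) give
$$\mathcal R=\frac{p-1}{4q_1q_{-1}}\cdot\frac{\int\bar\psi^2V}{(\int\bar\psi V')^2}.$$
Let $\nu$ be the uniform distribution on $[c_\varepsilon-\varepsilon,c_\varepsilon+\varepsilon]$. Since $A'(c_*)=c_*f(c_*)>0$, we can choose $c_\varepsilon=c_*+o(\varepsilon)$ so that $\int A\,d\nu=0$. The corresponding smoothed hinge is regular by Lemma A.3(ii).

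Continuity of $\kappa$ at $c_*$ makes $V$ differentiable there. Hence
$$\int\bar\psi V'=\int V\,d\nu=V(c_*)+o(\varepsilon),\qquad\int\bar\psi^2V=\int_{-\infty}^{c_*}V-\frac\varepsilon3V(c_*)+o(\varepsilon).$$
For small $\varepsilon$, the risk is strictly below that of the hinge. ∎

## Appendix D: Proofs of Theorems 4–6

**Proof of (4.1).** Put $x=m-\Delta$ and $G_0(s)=\int_s^\infty g_0$. Tonelli's theorem, applied in one coordinate $w_1$ of $w\in\mathbb R^{p-1}$, gives
$$V(m)=\int w_1^2\,g_0(x^2+\|w\|^2)\,dw=\frac12\int G_0(x^2+\|w\|^2)\,dw .$$
Hence $V'(m)=-(m-\Delta)f(m)$ almost everywhere, so $\kappa=\Delta$. By (3.2),
$$\rho(\ell)=\frac{E(\bar\psi a)}{\Delta\,E\bar\psi}. \tag{S.8}$$
∎

**Proof of Theorem 4.** Here $g_0(s)\propto(k+s)^{-(k+p)/2}$, and Assumption 1 holds for $k>2$. Rescaling $w$ by $\sqrt{k+(m-\Delta)^2}$ and evaluating two beta integrals gives
$$a(m)=\frac{\Gamma(\frac p2)\Gamma(\frac k2)}{\Gamma(\frac{p-1}2)\Gamma(\frac{k+1}2)}\sqrt{k+(m-\Delta)^2}.$$
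Thus $h=a-\rho_H\Delta$ is strictly convex. The result follows from Theorems 2(a) and 3, with $\rho_H$ given by (S.8). ∎

**Proof of Theorem 5.** (a) If $Z$ is Gaussian, then $a$ is constant, and (S.8) does not depend on the loss. With identity covariance, $a=\bar\chi$.

Conversely, suppose that all regular losses have the same value $\rho$. Then (S.6) always holds with equality, so $U-\rho V=tA$ for some $t$. Differentiating gives $a(m)=\rho(\Delta-m)+tm$ almost everywhere. Since $a$ is symmetric about $\Delta$, it is constant.

Characterizations of normality by constant conditional moments are classical (Cambanis et al., 1981). We include a short argument. Define
$$\mathcal I^\alpha r(s)=\frac1{\Gamma(\alpha)}\int_s^\infty(v-s)^{\alpha-1}r(v)\,dv .$$
For nonnegative functions, $\mathcal I^\alpha\mathcal I^{\alpha'}=\mathcal I^{\alpha+\alpha'}$.

As functions of $s=(m-\Delta)^2$, the density $f$ is proportional to $r=\mathcal I^{(p-1)/2}g_0$, and $af$ is proportional to $\mathcal I^{1/2}r$. Thus $\mathcal I^{1/2}r=Cr$ for some $C>0$. Applying this twice gives $\int_s^\infty r=C^2r(s)$. So $r$ is exponential and $M$ is normal. A spherical law is determined by one marginal, so $Z$ is Gaussian.

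(b) Symmetry and uniqueness give $\beta_\ell=(0,bu)$. Put $\tau=\tilde\beta_0/\|\tilde\beta_1\|$. The misclassification probability of the fitted rule is
$$\frac12\sum_y\Phi(-\Delta\cos\vartheta-y\tau)=\Phi(-\Delta)+\frac{\Delta\phi(\Delta)}2(\vartheta^2+\tau^2)+o(\vartheta^2+\tau^2).$$
Here $V=f$. By (S.3), the Hessian is therefore $b^{-1}\Delta E\bar\psi$ times the identity on the intercept and $u^\perp$ coordinates, with no cross terms. Theorem 1 applies with
$$\zeta=\sqrt{\frac{\Delta\phi(\Delta)}2}\;\frac{\bar\psi(M)\,(Y,W^\top)^\top}{\Delta\,E\bar\psi}.$$
Since $W$ is independent of $M$, the quantity $(E\|\zeta\|)^2$ equals the stated constant. ∎

**Proof of Theorem 6.** In both models, $Y$ is uniform and independent of $Z$. The vector $W$ is standard normal on $u^\perp$ and independent of $M$. Moreover,
$$f(m)=2\phi(m)G(\gamma m),\qquad V=f,\qquad a=\bar\chi,\qquad\kappa(m)=\frac{\gamma G'(\gamma m)}{G(\gamma m)} .$$
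We have $EM=E\kappa>0$, and Assumption 1 holds. Let $F$ be the distribution function of $M$. Letting $c_2\to\infty$ in $\rho(c_1,c_2)$ gives, for every $c<c_*$,
$$\rho_*\le\bar\chi\,\frac{F(c)+|A(c)|/EM}{f(c)} . \tag{S.9}$$

(a) The function $\phi/\Phi$ is strictly convex, with derivative in $(-1,0)$ (Sampford, 1953). Hence $h$ is strictly concave, and the hinge is the worst loss by Theorem 3.

The same result shows that $\kappa(m)+\gamma^2m$ is increasing. Since $\bar\psi$ is nonincreasing and $E(\bar\psi M)=0$,
$$E(\bar\psi\kappa)=E\{\bar\psi\,(\kappa+\gamma^2M)\}\le E\bar\psi\cdot(1+\gamma^2)EM .$$
Therefore $\rho_*\ge\bar\chi/\{(1+\gamma^2)EM\}$.

As $c\to-\infty$, we have $f'(c)/f(c)\sim-(1+\gamma^2)c$. L'Hôpital's rule gives $F(c)/f(c)\to0$ and $|A(c)|/f(c)\to1/(1+\gamma^2)$. So (S.9) provides the matching upper bound. Substituting $EM=\gamma\sqrt{2/\{\pi(1+\gamma^2)\}}$ yields the formula for $\rho_*^2$.

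The density $f$ is log-concave, so $F/f$ is nondecreasing. Also $F(0)=\arctan(1/\gamma)/\pi$ and $f(0)=(2\pi)^{-1/2}$. Thus
$$\rho_H=\bar\chi\frac{F(c_*)}{f(c_*)}\ge\bar\chi\frac{F(0)}{f(0)}=\bar\chi\sqrt{\frac2\pi}\,\arctan\frac1\gamma .$$
It follows that
$$\frac{\rho_H^2}{\rho_*^2}\ge\frac4{\pi^2}\Big(\gamma\arctan\frac1\gamma\Big)^2(1+\gamma^2).$$
For $\gamma\ge1$ we have $\gamma\arctan(1/\gamma)\ge\pi/4$, which gives the stated bound.

(b) Now $\kappa(m)=\gamma G(-\gamma m)<\gamma$, so $\rho_*\ge\bar\chi/\gamma$.

The logistic loss has minimizer $(0,\gamma u)$ and $\bar\psi(m)=G(-\gamma m)$. The product $\bar\psi f$ is even, and $\kappa(m)+\kappa(-m)=\gamma$. Hence $E(\bar\psi\kappa)=\gamma E\bar\psi/2$, and the logistic loss has $\rho=2\bar\chi/\gamma$.

Finally, take $c=-\gamma^{-1/2}$ and $\gamma'=\gamma G(\sqrt\gamma)$. On $(-\infty,c]$ we have $f'/f\ge\gamma'$. Consequently,
$$\frac{F(c)}{f(c)}\le\frac1{\gamma'},\qquad\frac{|A(c)|}{f(c)}\le\frac{|c|}{\gamma'}+\frac1{\gamma'^2}.$$
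As $\gamma\to\infty$, we have $\gamma'/\gamma\to1$ and $EM\to\sqrt{2/\pi}$. By (S.9), $\rho_*\le\{1+o(1)\}\bar\chi/\gamma$, so the ratio of the risks tends to $4$. ∎
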